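# The Number of Rank Tests in Latent Hierarchical Causal Structure Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank constraints can identify a cover of $k$ latent variables from as few as $k+1$ pure children, but the known searches take $m^{\Omega(k)}$ rank tests on $m$ measured variables. We ask how many pure children are needed to find the covers efficiently, and show that the threshold lies at $2k$. If the covers form a tree and each cover of size $k$ has $2k+1$ pure children, a deterministic algorithm recovers the hierarchy with $O(m^3)$ tests, however large the covers are. With $s$ fewer children per cover, $O(m^3+4^sm^2)$ tests suffice in expectation, and the base 4 is optimal. We also determine, up to polynomial factors, the cost of finding pure measured clusters below an arbitrary latent graph. When covers may be nested, additional pure children do not remove the need for $m^{\Omega(k)}$ tests.

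## 1 Introduction

Latent variables leave low-rank blocks in the covariance matrix of their measured descendants. One line of research uses these blocks to recover measurement models (Silva et al., 2006; Kummerfeld and Ramsey, 2016). Another recovers trees of scalar latent variables (Pearl, 1988; Choi et al., 2011). Huang et al. (2022) considered hierarchies whose units are sets of latent variables, called covers. Their conditions ask a cover of size $k$ to have $k+1$ pure children and $k+1$ further neighbors, whereas the earlier method of Xie et al. (2020) needs $2k$ measured children.

The search of Huang et al. enumerates subsets. Its stated cost is $O(r(1+m)^{l+1})$, where $r$ is the number of levels and $l$ is the largest cover size. The extension by Dong et al. (2024) also enumerates subsets, and its exponential cost is an obstacle in applications (Zhang et al., 2026). This raises two questions. (1) Can covers of arbitrary size be found with polynomially many rank tests? (2) Does lowering the number of pure children from $2k$ to $k+1$ have a price?

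Our contribution is three-fold.

- We recover trees of covers with $O(m^3)$ tests when each cover has $2k+1$ pure children, and with $O(m^3+4^sm^2)$ expected tests when it has $2k+1-s$. The algorithm is never wrong and needs to know neither $s$ nor the cover sizes.
- We prove matching exponential lower bounds. Polynomially many tests suffice for trees exactly when $s=O(\log k)$. For pure measured clusters below an arbitrary latent graph, they suffice exactly when $s=O(\sqrt{k\log k})$.
- For nested covers, which Huang et al. allow, we prove that $\Omega(m^l)$ tests are necessary for each fixed $l\ge2$. Their exponent is therefore within one of optimal for their full class.

The main tool is to minimize a rank-deficient block in both its rows and its columns. Huang et al. minimize one side only, so the separator they find can be a union of several covers. Their second phase repairs the resulting *bond sets*. In a tree of covers, a block that is minimal on both sides always points to a single cover. Any deficient block is therefore useful, and we may search among large blocks, where deficiency is common.

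Section 2 defines the models, Section 3 gives the algorithm, and Section 4 states the bounds. Related work and all proofs are in the appendix.

## 2 Latent Hierarchical Causal Model

We consider linear structural equations on a directed acyclic graph (DAG), with independent noises of positive variance. The $m$ measured variables have no children, and $\Sigma$ is their covariance matrix. We assume *rank faithfulness*: every submatrix of $\Sigma$ has the largest rank that the graph permits.

**Definition 1 (Rank Test).** A rank test returns $\rho(A,B)=\operatorname{rank}\Sigma_{A,B}$ for two sets of measured variables. The side $A$ is *dependent* if $\rho(A,B)<|A|$, and likewise for $B$. The pair is *deficient* if both sides are dependent.

Tests are answered exactly, as in the large-sample limit. Our algorithms use only disjoint sets. Our lower bounds also allow overlapping sets unless stated otherwise.

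**Definition 2 (Cover Tree).** A cover tree is a rooted tree whose leaves are the measured variables and whose other nodes, the *covers*, partition the latent variables. The DAG has an edge from each variable of a node to each variable of its children, and no other edges. The *weight* $c(v)$ of a node is its number of variables. The *pure children* of a cover are the variables in its child nodes.

The DAG can thus have many paths between two variables. We aim to recover the undirected tree and its weights, which specify the Markov equivalence class at the level of covers. A *branch* at $v$ is a component of the tree with $v$ removed. A cover $v$ is *balanced* if its neighbors can be divided into two groups, each of weight greater than $c(v)$.

**Condition 1 (Non-redundancy).** Every cover $v$, of weight $k$, satisfies the following.

1. After any one neighbor is removed, the remaining neighbors weigh more than $k$.
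2. Either $v$ is balanced or it has a neighbor of weight $k$.
3. For each adjacent cover $w$ of weight $k$, there is a neighbor $z\ne w$ such that the neighbors other than $w,z$ weigh at least $k$.

A balanced cover satisfies all three parts. Being balanced is the requirement of $k+1$ pure children and $k+1$ further neighbors in Huang et al., with each neighboring cover kept whole. Condition 1 also admits every scalar latent tree with internal degrees at least three.

**Definition 3 (Shortfall).** The shortfall of a cover tree is the least $s\ge0$ such that every cover $v$ has at least $2c(v)+1-s$ pure children.

**Example 1.** Let a root of weight 2 have three measured children and a child cover of weight 5. Give that cover ten measured children. Both covers are balanced, and the shortfall is 1.

Our second class places no restriction on the latent graph.

**Definition 4 (Clustered Model).** A model is clustered if its measured variables are partitioned into clusters $Z_i$ such that every variable of $Z_i$ has the same parent set $L_i$, the sets $L_i$ are nonempty and disjoint, and $|Z_i|>|L_i|$. The latent variables, which may include others besides the $L_i$, form an arbitrary DAG.

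## 3 Structure Identification with Two-Sided Rank Deficiency

The algorithm finds a cover, splits the tree there, and solves the two parts recursively.

> **Algorithm 1:** *learnTree*
>
> 1. Find a deficient pair, or recognize and return an edge or a star (Phase I).
> 2. Minimize the pair and split the tree into two pieces (Phase II).
> 3. Apply *learnTree* to both pieces and join the results (Phase III).

A leaf of a piece may stand for a cover found earlier. We therefore consider weighted trees whose leaves, called *terminals*, carry disjoint sets of measured variables, called *surrogates*. A terminal $z$ has $c(z)$ surrogates. Internal nodes are still called covers. In a rank test, and in the notation $|A|$, a set of terminals stands for the set of all its surrogates.

A pair $(A,B)$ of surrogate sets is *admissible* if no terminal contributes to both. Give each cover $v$ capacity $c(v)$, and each terminal capacity equal to its number of surrogates in $A\cup B$. Ignore unused terminals. The *flow* of the pair is the largest number of paths from terminals of $A$ to terminals of $B$ that respects these capacities. By the max-flow min-cut theorem, it equals the least capacity of a *cut*, a set of nodes meeting every such path.

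Initially, each measured variable is a terminal and is its own surrogate.

**Lemma 1 (Rank as Flow).** *In a cover tree, $\rho(A,B)$ equals the flow of $(A,B)$ for all disjoint $A,B$.*

To *split* a tree at a cover $v$, divide the branches at $v$ into two nonempty sides. For $i=1,2$, form $T_i$ from $v$ and side $i$. If that side has several branches, attach to $v$ a new terminal $t_i$ of weight $c(v)$. If it has one branch, turn $v$ itself into the terminal $t_i$.

A *piece* is a tree obtained from the original by zero or more splits, which satisfies Condition 1 and in which rank equals flow on admissible pairs. The algorithm knows only its terminals and their surrogates.

### 3.1 Phase I: Finding a Deficient Pair

The following procedure stops at the first deficient pair.

> **Algorithm 2:** *findDeficiency*
>
> 1. Test each set of one or two terminals against all other terminals.
> 2. Compute a bipartition $(A,B)$ of the terminals with $|A|\le|B|$ and $\beta=|A|$ as large as possible. Test $(A,B)$, and test $(A,B\setminus z)$ for each terminal $z$ of $B$.
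> 3. Let $K$ be the largest terminal weight. If $\beta\le K$, return an edge when there are two terminals, and otherwise a star whose center has weight $K$.
> 4. Sort the terminals by non-increasing weight and repeat the following round. Draw a uniformly random set $R$ of terminals. For each prefix $P$ of the order, test $R\cap P$ against all other terminals.

The weights sum to at most $m$, so the subset-sum problem in Step 2 takes polynomial time.

**Lemma 2 (Finding Deficiency).** *Run Algorithm 2 on a piece of a tree with shortfall $s$. Any tree returned in Step 3 is correct. If $s=0$, Step 4 is never reached. Otherwise each round of Step 4 succeeds with probability at least $4^{-s-2}$.*

### 3.2 Phase II: Splitting at a Cover

**Rule 1.** Delete single variables from either side of the deficient pair for as long as some deletion keeps it deficient.

We call the result an *atomic pair*. If its rank is $k$, then $|A|=|B|=k+1$, since a larger side could be shortened. Deleting any one variable leaves the rank at $k$, since otherwise the pair would remain deficient. Thus every proper subset of the rows, or of the columns, is linearly independent.

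**Lemma 3 (Atomic Pairs Locate Covers).** *In a piece, every minimum cut of an admissible atomic pair consists of a single cover.*

**Rule 2.** Let $Y_1$ and $Y_2$ be the sets of terminals contributing to $A$ and $B$. Process the other terminals $z$ in turn. Add $z$ to $Y_2$ if $\rho(Y_1,Y_2\cup z)=k$, and to $Y_1$ otherwise. Give $t_1$ any $k$ variables of $B$ as surrogates, and give $t_2$ any $k$ variables of $A$.

**Lemma 4 (Splitting).** *Some cover of weight $k$ separates the final sets $Y_1,Y_2$. Splitting there gives two pieces, with terminals $Y_1\cup\{t_1\}$ and $Y_2\cup\{t_2\}$.*

### 3.3 Phase III: Joining the Pieces

Suppose $T_1,T_2$ have been recovered, and let $u_i$ be the neighbor of $t_i$. The cover at which we split may appear as an internal node in neither piece, in one, or in both.

**Rule 3.** Delete $t_1,t_2$. If neither $u_i$ has weight $k$, join $u_1,u_2$ through a new cover of weight $k$. Otherwise join them by an edge.

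If both have weight $k$, make one more test. Let $H_i$ be the terminals in the branch at $u_i$ that contains a lightest neighbor other than $t_i$, and put $G_i=Y_i\setminus H_i$. Merge $u_1,u_2$ into one cover of weight $k$ if
$$\rho(G_1\cup H_2,\;H_1\cup G_2)\le k.$$

**Lemma 5 (Joining).** *Rule 3 reconstructs the piece that was split.*

## 4 Theoretical Results

**Theorem 6 (Cover Trees).** *Algorithm 1 recovers every cover tree satisfying Condition 1, as an undirected weighted tree. If the shortfall is zero, it is deterministic and uses $O(m^3)$ tests. With shortfall $s$, it is always correct and uses $O(m^3+4^sm^2)$ tests in expectation. The work per test is polynomial in $m$.*

For clustered models, the cost is governed by a binomial tail:
$$\pi(k,N)=\Pr[\operatorname{Bin}(N,\tfrac12)>k].$$

**Theorem 7 (Arbitrary Latent Graphs).** *Suppose a clustered model satisfies $\pi(|L_i|,|Z_i|)\ge\pi_0$ for every $i$, where $\pi_0$ is known. Its clusters can be found with probability at least $1-\delta$ using*
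$$O\big(m^3+m\,\pi_0^{-2}\log(m/\delta)\big)$$
*tests.*

Once a cluster is known, $|L_i|$ is the largest rank of a subset of $Z_i$ against the other measured variables, provided that some subset attains this upper bound. This holds, for example, if $|Z_i|\ge2|L_i|$. By symmetry, one subset of each size suffices.

The lower bounds concern adaptive randomized algorithms that see the data only through rank tests. The algorithm must succeed with probability at least $2/3$ for every labeling of the measured variables. It may know the unlabeled graph.

**Theorem 8 (The Price of Few Pure Children).**

*(a) Let $k<N\le2k$. Take two adjacent covers of weight $k$, each with $N$ measured children. Finding the two clusters requires at least $\pi(k,N)^{-2}/(24\sqrt N)$ tests.*

*(b) Let $k\ge s+2$. Take a root of weight $s+1$ with $s+2$ measured children and one child cover, of weight $k$, with $2k+1-s$ measured children. Finding the two clusters requires at least $2^s/6$ tests.*

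Both graphs satisfy Condition 1 and are clustered models. Part (a) matches Theorem 7 up to polynomial factors. At $N=k+1$ it gives $4^s/(6\sqrt{s+1})$ tests on $2s+2$ measured variables, so the base 4 in Theorem 6 is optimal. At $N=k+2$ both covers are balanced and the bound is $\Omega(4^s/s^{5/2})$. The same base is thus necessary under the conditions of Huang et al.

**Corollary 9 (Thresholds).** *Let $N(k)$ be an integer function with $k<N(k)\le2k+1$.*

*(a) The cover trees satisfying Condition 1 in which each cover of weight $k$ has at least $N(k)$ pure children can be learned with $\operatorname{poly}(m)$ tests if and only if $N(k)\ge2k-O(\log k)$.*

*(b) The clusters of clustered models with $|Z_i|\ge N(|L_i|)$ can be learned with $\operatorname{poly}(m)$ tests if and only if $N(k)\ge2k-O(\sqrt{k\log k})$.*

Finally, some restriction on the shape of the graph is unavoidable. Let $N\ge2k+2$ and $n\ge N+2k+4$. Take a set $L$ of $k$ latent roots and a latent variable $\ell$ with parent set $L$. Give $\ell$ a set $W$ of four measured pure children. Add $n$ measured variables. Those in an unknown set $Z$ of size $N$ have parent set $L$, and the others have parent set $L\cup\{\ell\}$. The covers $L\subset L\cup\{\ell\}$ are nested.

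**Theorem 10 (Nested Covers).** *Finding $Z$ in this graph requires at least $(n/N)^{k+1}/6$ tests. For tests on disjoint sets, the bound persists if each of the $n$ variables is made latent and given four measured pure children.*

For fixed $k$ and any fixed $N$, this is $\Omega(m^l)$ with $l=k+1$. In the second version, the latent variables are partitioned into disjoint covers, each with more than twice its weight in pure children. So Theorem 6 fails once a cover may have two parent covers, and Theorem 7 does not extend to the higher layers of a general DAG.

## 5 Conclusions and Future Work

In trees of covers, $k+1$ pure children can suffice for identification, while polynomial search by rank tests needs nearly $2k$. With nested covers, subset enumeration is close to optimal.

The results assume exact ranks, and we report no experiments. The algorithms test large blocks, so their finite-sample behavior needs separate study. The lower bounds do not apply to methods that use the numerical entries of $\Sigma$ or higher moments. When the covers that lack children are much larger than $s$, the best dependence on $s$ lies between $2^s$ and $4^s$, and we have not determined it.

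## A Appendix

### A.1 Related Work

- **Rank-based discovery.** Covers, pure children and the use of measured surrogates follow Huang et al. (2022). Dong et al. (2024) allow measured variables to be causes. To our knowledge, no earlier algorithm in this line has a polynomial bound whose degree is independent of the cover sizes.
- **Latent trees and factors.** Anandkumar et al. (2011) learn trees with vector-valued hidden nodes of a common dimension, where each observed node has at least that dimension. Our leaves are scalar, and grouping them is the difficulty. The number $2k+1$ also appears in the classical identifiability condition of Anderson and Rubin (1956).
- **Branch-width.** The rank of a set against its complement is a connectivity function. Korhonen and Oum (2026) find a decomposition of width $k$ for any such function with $2^{O(k^2)}m^6\log m$ queries. That decomposition need not be the generating tree.
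- **Query complexity.** Chakrabarty and Liao (2024) learn partition matroids with a near-linear number of rank queries, even with $k+1$ elements in a part of rank $k$. Covariance tests differ because variables must also be spent on the opposite side. Franquesa Monés et al. (2026) bound the number of conditional independence tests in causal discovery.
- **Borrowed techniques.** Hiding a set from an oracle is a standard lower-bound method (Jensen and Korte, 1982). A hidden balanced cut is used for tensor networks in *TenParse* (2026). Locating an asymmetry through transpositions is familiar from symmetry testing (Blais et al., 2015).

### A.2 Proof of Lemma 1

The covariance depends only on the coefficients and noise variances, so we may take the noises to be Gaussian. The density then factorizes over the tree. If $S$ is the set of variables in a cut, the global Markov property gives
$$\Sigma_{A,B}=\Sigma_{A,S}\Sigma_{S,S}^{-1}\Sigma_{S,B},$$
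where we extend $\Sigma$ to latent variables. Hence the rank is at most the flow.

Conversely, take a maximum flow and assign distinct variables of each cover to the paths through it. Each path climbs and then descends in the rooted tree. Set the coefficients along these disjoint paths to 1 and all others to 0. The endpoints of each path are correlated, and different paths are independent. This choice attains rank equal to the flow, and faithfulness finishes the proof. ∎

### A.3 Proof of Lemma 2

Assume that Steps 1 and 2 find nothing. If the piece is an edge, then $\beta\le K$ and Step 3 is correct.

Suppose it is a star with center of weight $k$. The bipartition in Step 2 has rank $\min(\beta,k)$, so $\beta\le k$ and the center is not balanced. By Condition 1(2), some terminal has weight $k$. By Condition 1(1), none is heavier and there are at least three terminals. Thus $K=k$, and Step 3 returns the star.

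It remains to treat pieces with at least two covers. An *end cover* is adjacent to exactly one other cover. Let $u,u'$ be distinct end covers, with sets $Z,Z'$ of adjacent terminals. Condition 1(1) gives $|Z|>c(u)$ and $|Z'|>c(u')$. Cutting $u$ and the terminals of $A\setminus Z$ shows that
$$\rho(A,B)\le c(u)+|A\setminus Z|.\tag{1}$$
So a side holding more than $c(u)$ surrogates from $Z$ is dependent. The same holds for $u'$.

*Step 3 does not stop.* If $Z$ or $Z'$ had at most two terminals, Step 1 would have succeeded. Let $t$ be a heaviest terminal, say $t\notin Z$, and take $z\in Z'\setminus\{t\}$. The complement of $\{t,z\}$ contains $Z$ and is dependent. Since this pair is not deficient, the complement is the heavier side. Hence $\beta\ge c(t)+c(z)>K$.

*Some end cover has many terminal children.* A cover that has been split and remains internal has an adjacent terminal of its own weight. If it were an end cover, that terminal and a second adjacent terminal would form a dependent side. Their complement contains all terminals at another end cover, so Step 1 would have succeeded. Thus no end cover has been split, and the neighbors of each have their original weights.

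The covers of the piece form a connected subtree of the original rooted tree. Choose $u$ to be an end cover other than the top node of this subtree. Its adjacent cover is its parent, so its terminals correspond to its children. With $k=c(u)$ and $h=s+1$,
$$|Z|\ge 2k+2-h.\tag{2}$$

*The case $s=0$.* Consider $(A,B)$ from Step 2. The lighter side $A$ is not dependent, since otherwise the pair would be deficient. Hence $|A\cap Z|\le k$, and some terminal $z\in Z'$ lies in $B$. By (2), $|B\cap Z|>k$, so $B\setminus z$ is dependent against $A$. Moreover $|B\setminus z|\le|A|$, since otherwise moving $z$ to $A$ would increase $\beta$. So $(A,B\setminus z)$ is deficient, a contradiction.

*The general case.* Let $F$ consist of the first $h$ terminals of $Z'$, or all of them if there are fewer. Consider two events.

- The set $R$ contains the first $h$ terminals of $Z$ (all, if there are fewer), and at least half the weight of the rest of $Z$.
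- The set $R$ avoids $F$ and contains at most half the weight outside $Z\cup F$.

They are independent, and each has probability at least $2^{-h-1}$. We show that together they make the round succeed.

The first event gives $|R\cap Z|\ge k+1$, because either $Z\subseteq R$ or $|R\cap Z|\ge(|Z|+h)/2$. Take the shortest prefix $P$ for which $A=R\cap P$ has $|A\cap Z|\ge k+1$, and let $B$ be the complement of $A$. By (1), $A$ is dependent. If $Z'\subseteq B$, then so is $B$.

Otherwise $P$ contains a terminal of $Z'\setminus F$. Let $w$ be the weight of the last terminal of $P$. Then $F$ has $h$ terminals, each of weight at least $w$, so $|B\setminus Z|\ge|A\setminus Z|+hw$. Minimality of $P$ gives $|A\cap Z|\le k+w$, so $|B\cap Z|\ge k+2-h-w$ by (2). Adding these bounds,
$$|B|\ge|A\setminus Z|+k+1+(h-1)(w-1).$$
By (1), $B$ is again dependent. ∎

### A.4 Proof of Lemma 3

Let $(A,B)$ have rank $k$, and let $S$ be a minimum cut. It is nonempty because the tree is connected. It contains no terminal, since deleting one used surrogate of that terminal would lower the rank.

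Suppose $S$ contains two or more covers. Root the tree at one of them, and let $v\in S$ be farthest from the root. Let $D$ be the subtree rooted at $v$, and let $p$ be the parent of $v$. Let $C$ be the component containing $p$ after $S$ is removed, with $C$ empty if $p\in S$. It cannot contain terminals of both sides. By symmetry, assume it contains none of $B$.

Divide $B$ into $B_1$, whose terminals lie in $D$, and the remainder $B_2$. Since $v$ is the only node of $S$ in $D$, it separates $B_1$ from $A$. A path from $B_2$ to $A$ that avoids $S\setminus\{v\}$ must enter $v$ through $p$. It would then start in $C$, which is impossible. Therefore
$$\rho(A,B_1)\le c(v),\qquad \rho(A,B_2)\le k-c(v).$$
Both bounds are below $k$, so $B_1,B_2$ are proper subsets of $B$. Each therefore has independent columns. This gives $|B|\le k$, a contradiction. ∎

### A.5 Proof of Lemma 4

*Separation.* By Lemma 3, a cover of weight $k$ separates $Y_1$ from $Y_2$ initially. We show that each step preserves this.

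If adding $z$ to $Y_2$ keeps the rank at $k$, a minimum cut of the enlarged pair is also a minimum cut of $(A,B)$. It is thus a single cover. If the rank rises, then $z$ shares a branch at the current separating cover with a terminal of $Y_1$. Adding $z$ to $Y_1$ preserves that separation. Let $v$ be a separating cover at the end. By symmetry, it suffices to check $T_1$.

*Rank equals flow.* An admissible pair of $T_1$ is admissible in the old tree, because the surrogates of $t_1$ are used on one side only. Every old path that uses one of them passes through $v$ and can be redirected to end at $t_1$.

Conversely, the $k$ surrogates of $t_1$ have rank $k$ against $A$. So there are $k$ paths from $v$ into side 2 that respect the capacities, one for each surrogate. They extend any flow of $T_1$ to the old tree. The two flows are therefore equal.

*Condition 1.* Covers other than $v$ keep their neighbor weights and gain no adjacent cover. Suppose $v$ remains internal, so that it has $t_1$ and at least two other neighbors. Parts 2 and 3 hold because $c(t_1)=k$. So does part 1, unless the removed neighbor is $t_1$.

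For that case, note that a branch holding $a$ variables of $A$ begins with a node of weight at least $\min(a,k)$, because proper subsets of $A$ have independent rows. If $A$ meets several branches, these weights sum to at least $k+1$. If it meets one, that branch contributes $k$ and another contributes at least 1. ∎

### A.6 Proof of Lemma 5

Let $v$ be the cover at which we split. If side $i$ has several branches, then $u_i=v$. Otherwise $u_i$ is the neighbor of $v$ on that side. If $u_i$ is a terminal, it holds one side of the atomic pair and weighs more than $k$.

If neither $u_i$ has weight $k$, neither equals $v$, and Rule 3 restores $v$. If some $u_i$ has weight $k$, at least one equals $v$. Otherwise $v$ would have degree two and violate Condition 1(1). So $u_1,u_2$ are either adjacent or equal, and equality requires both weights to be $k$.

If they are equal, that cover separates the tested pair, whose rank is then at most $k$.

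Suppose they are distinct and both have weight $k$. Any branch with first node $w$ can carry $c(w)$ paths from its terminals to $w$. This follows by induction from Condition 1(1). By Condition 1(3), $G_i$ can therefore send $k$ paths to $u_i$. Route one path from $G_1$ to $H_1$, one from $H_2$ to $G_2$, and $k-1$ from $G_1$ to $G_2$. Each $u_i$ carries $k$ paths, so the rank is at least $k+1$. ∎

### A.7 Proof of Theorem 6

By Lemmas 2, 4 and 5, it remains to count the splits and tests.

The original tree has fewer than $2m$ covers. Indeed, at most $m-2$ have degree at least three. A cover of degree two is lighter than both its neighbors, so both are covers of degree at least three. There are thus at most $m-3$ covers of degree two.

Let $q$ denote the number of terminals in a piece. The sum of $q-2$ over the current pieces is always $m-2$. No split decreases the number of pieces with $q\ge3$, and a split with several branches on both sides increases it. There are at most $m$ splits of this kind.

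For the other splits, count ordered adjacent pairs $(v,w)$ in which $v$ is a cover and $w$ is either a cover or a terminal heavier than $v$. Initially there are fewer than $4m$. No split increases this count. A split at $v$ with a single branch on some side destroys the pair $(v,w)$ on that side. Hence there are at most $5m$ splits in total.

Each piece costs $O(m^2)$ tests for Steps 1 and 2 and Rules 1–3. Step 4 adds at most $4^{s+2}m$ tests in expectation, and is not used when $s=0$. ∎

### A.8 Proof of Theorem 7

A *trek* from $a$ to $b$ is a pair of directed paths from a common source to $a$ and to $b$. We use the trek separation theorem (Sullivant et al., 2010, Theorem 2.8). It states that the generic rank of $\Sigma_{A,B}$ is the minimum of $|S_A|+|S_B|$ over pairs of sets such that every trek from $A$ to $B$ meets $S_A$ on its first path or $S_B$ on its second.

**Claim.** *Let $C$ be a union of at least two clusters, and let $(A,B)$ be an atomic pair of rank $r$ inside $C$. Fix $a\in A$ and $b\in B$, and put $A_0=A\setminus a$ and $B_0=B\setminus b$. There are distinct $y,y'\in C\setminus(A_0\cup B_0)$ with $\rho(A_0\cup y,B_0\cup y')=r+1$.*

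*Proof.* The sets $A_0,B_0$ are row and column bases, so $\Sigma_{A_0,B_0}$ is nonsingular. If $\rho(A,C\setminus A)>r$, take $y=a$ and a column $y'$ outside the span of $B$. The case $\rho(C\setminus B,B)>r$ is symmetric. Assume now that both ranks equal $r$.

A minimum trek separator of $(A,C\setminus A)$ contains no measured variable. Such a variable blocks only treks ending at it, and $(A,B)$ keeps rank $r$ when any one variable is deleted.

Suppose $|A\cap Z_i|\le|L_i|$ for all $i$. Then every cluster meeting $A$ also meets $C\setminus A$, so the separator contains all its parents. This gives $r\ge|A|$, which is false. Hence some cluster contributes more than $|L_i|$ rows, and any $|L_i|+1$ of them are dependent. Atomicity forces $A\subseteq Z_i$ and $|L_i|=r$. Likewise $B\subseteq Z_j$ and $|L_j|=r$ for some $j$.

If $i=j$, take $y,y'$ from another cluster of $C$. There are $r$ disjoint treks through $L_i$ and one more joining $y$ to $y'$. They give rank $r+1$ as in Lemma 1.

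If $i\ne j$, take $y=b$ and $y'=a$. Write $\Phi_{ij}=\operatorname{Cov}(L_i,L_j)$, and let $\lambda_x$ be the loading vector of $x$. Nonsingularity of $\Sigma_{A_0,B_0}$ makes $\Phi_{ij}$ and the square loading matrices of $A_0,B_0$ invertible. The Schur complement of $\Sigma_{A_0,B_0}$ in the new block is
$$\lambda_b^\top\big(\Phi_{ji}-\Phi_{jj}\Phi_{ij}^{-1}\Phi_{ii}\big)\lambda_a.$$
The middle matrix is a Schur complement in the invertible covariance of $(L_i,L_j)$, so it is invertible. The expression is nonzero for some $\lambda_a,\lambda_b$, and faithfulness gives rank $r+1$. ∎

Call $x,y$ *distinguished* once we know a test whose answer changes when they are transposed. Members of one cluster are never distinguished, since transposing them is a graph automorphism.

Suppose $x,y$ are distinguished but neither is distinguished from $z$. Since $(x\,y)=(x\,z)(z\,y)(x\,z)$, two more tests distinguish $z$ from one of them. Repeating this keeps "not distinguished" an equivalence relation, at a total cost of $O(m^2)$ tests. Its classes are unions of clusters.

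Start with one class, and process each class $C$ as follows.

1. Test $\lceil\pi_0^{-2}\ln(2m/\delta)\rceil$ uniformly random bipartitions of $C$. If none is deficient, output $C$.
2. Otherwise apply Rule 1 and try all pairs $y,y'$ as in the claim. If none raises the rank, output $C$.
3. Otherwise two tests with different answers are related by at most two transpositions within $C$. One more test distinguishes a pair. Refine $C$ and process the new classes.

By the claim, only Step 1 can output a class containing two clusters $Z_i,Z_j$. A random bipartition puts more than $|L_i|$ members of $Z_i$ on the first side and more than $|L_j|$ members of $Z_j$ on the second with probability at least $\pi_0^2$. It is then deficient. So each class causes an error with probability at most $\delta/(2m)$. Fewer than $2m$ classes are processed, and Steps 2 and 3 cost $O(m^2)$ tests for each. ∎

### A.9 Proof of Theorem 8

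Choose the labeling uniformly at random, with $M\ge3$ equally likely correct outputs. Suppose each test has a default answer, from which it deviates with probability at most $\varepsilon$.

Fix the random choices of an algorithm that makes at most $Q$ tests, and run it on the default answers. This determines its tests and its output. The real run is the same unless one of those tests deviates. The success probability is thus at most $Q\varepsilon+1/M$, so
$$Q\ge1/(3\varepsilon).\tag{3}$$

For overlapping sets we use
$$\rho(A,B)\ge|A\cap B|+\rho(A\setminus B,B\setminus A).\tag{4}$$
To see this, extend a largest nonzero minor of the disjoint pair by the rows and columns $A\cap B$. The original minor is, up to sign, the coefficient of the product of their noise variances. So the extended minor is generically nonzero.

Take $\min(|A|,|B|)$ as the default answer. By (4), it suffices to bound the probability that a fixed disjoint pair is deficient. A cut consisting only of terminals cannot cause deficiency.

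**(a)** Let the clusters be $U,V$, and write $a_U=|A\cap U|$, and so on. Cutting both covers costs $2k\ge N\ge\min(|A|,|B|)$. Deficiency must therefore come from a cut with exactly one cover. Up to the four symmetries exchanging $U,V$ and $A,B$, this means
$$k+a_V<\min(a_U+a_V,\;b_U+b_V).$$
The first inequality gives $a_U\ge k+1$. The second gives $k+1+a_V\le2N-a_U-a_V$, so $a_V\le N-k-1$.

Generate $U$ by fair coin flips, conditioned on $|U|=N$. The conditioning event has probability at least $1/(2\sqrt N)$. The inequalities imply that $A$ has at least $k+1$ members in $U$ and at most $N-k-1$ in $V$. They also imply the same for the complement of $A$, with $U,V$ exchanged.

Before conditioning, these two events are independent. For any number of coins, the probability of at least $k+1$ heads and at most $N-k-1$ tails is at most $\pi(k,N)$. Use the first requirement when there are at most $N$ coins, and the second otherwise. Thus (3) applies with $\varepsilon=8\sqrt N\,\pi(k,N)^2$.

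**(b)** Let $U$ be the root's cluster and $V$ the other. Here $m=2k+3$, so $\min(|A|,|B|)\le k+1$. Cutting both covers cannot cause deficiency.

If a cut using only the larger cover does, then one side avoids $U$ and both sides have at least $k+1$ variables. So $U$ lies in the complement of one side, a set of size at most $k+2$.

If a cut using only the root does, then up to symmetry $s+1+a_V<\min(|A|,|B|)$. This forces $U\subseteq A$ and then $|A|\le|B|$, so $|A|\le k+1$.

In every case, $U$ lies in one of at most four fixed sets of size at most $k+2$. Since $s+2\le k$, the probability of this is at most
$$4\Big(\frac{k+2}{2k+3}\Big)^{s+2}\le 2^{-s}e^{1/2}<2^{1-s}.$$
Now apply (3). ∎

### A.10 Proof of Corollary 9

**(a)** Every cover has weight at most $m$, by the routing property in A.6. Theorem 6 therefore gives sufficiency. For necessity, apply Theorem 8(b) with $s=\min(2k+1-N(k),\,k-2)$. That graph belongs to the class and has $2k+3$ measured variables. A polynomial bound forces $s=O(\log k)$.

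**(b)** For $k<N\le2k+1$, put $d=2k+2-N$. Then
$$\frac{2^{-d^2/N}}{N+1}\le\pi(k,N)\le e^{-d^2/(2N)}.$$
The upper bound is Hoeffding's inequality. The lower bound follows from $\binom Nj\ge2^{NH(j/N)}/(N+1)$ and $H(p)\ge4p(1-p)$, where $H$ is binary entropy. Since $\pi$ increases with $N$, Theorem 7 gives sufficiency. Theorem 8(a) gives necessity. ∎

### A.11 Proof of Theorem 10

Let $d(A)$ be the generic dimension of the span of the loading vectors of $A$ in $\mathbb R^{k+1}$. The vectors of $Z$ are generic in the hyperplane belonging to $L$. Those of $W$ lie on the remaining axis, and all others are generic. Hence
$$d(A)=\min\big(k+1,\;|A\setminus W|+\min(1,|A\cap W|)\big),\tag{5}$$
except when $A\subseteq Z$ and $|A|\ge k+1$.

For disjoint sets, $\Sigma_{A,B}=\Lambda_A\Phi\Lambda_B^\top$, where $\Lambda$ is the loading matrix and $\Phi$ is the latent covariance. Every positive definite $\Phi$ is attainable after a change of coordinates within $L$, which preserves the loading pattern. A generic symmetric form pairs two fixed subspaces with rank equal to the smaller dimension. So $\rho(A,B)=\min(d(A),d(B))$.

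For arbitrary sets, it follows that
$$\rho(A,B)=|A\cap B|+\min\big(d(A\setminus B),\,d(B\setminus A)\big).$$
The lower bound is (4). The upper bound follows by deleting the rows, or the columns, indexed by $A\cap B$.

Use (5) in this formula to define the default answer. A deviation requires one of two fixed sets, of size at least $k+1$, to lie in $Z$. For uniformly random $Z$, this has probability at most $2(N/n)^{k+1}$. The first claim follows from (3).

In the second version, consider a test on disjoint sets. Replace each new measured variable by its parent. This only rescales rows and columns and removes repeated ones. The result is a possibly overlapping test of the first version with the same answer, so the bound carries over. ∎
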